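# Grounding As Bootstrapping: When Meanings Suffice to Learn Movement

Claude

*Autonomous unpublished manuscript*

## 1 Grounding

A learner who understands an utterance knows which predicates apply to which arguments. It does not know which phrases moved, how often, or what attracted them. Can a grammar with movement be learned from this much? Kobele et al. (2003), building on (Siskind, 1996), show how to learn word meanings from sentences paired with multisets of sememes. They go on to propose that predicate-argument structure would let a learner acquire a minimalist grammar, provided that moved phrases are audibly displaced.

This paper settles that proposal. Displacement is not enough: over just seven words, rigid minimalist grammars cannot be learned from sentences paired with their full argument structures (Theorem 1). The only obstacle is that arbitrarily many phrases headed by the *same* lexical item can be moving at once. Given any bound on that number, syntax and word meanings are learnable together, with silent heads and inaudible movement allowed, and with no bound on the number of items, features or movement steps (Theorem 2). If specifiers are islands and the lexicon has bounded size, neither rigidity nor argument structure is needed (Theorem 3).

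The closest earlier results learn minimalist and related grammars from syntactic structures or from dependency structures that mark movement (Stabler, 1998; Bonato and Retoré, 2001; Kobele et al., 2002; Stabler et al., 2003). Distributional methods need no structures, but restrict the languages by substitutability conditions (Yoshinaka, 2011). For classical categorial grammars, Kanazawa (1998) passes from structures to strings using the fact that a string has finitely many structures. That fails here, since a fixed sentence can hide any number of movement steps. Bounding the number of rules, as in (Shinohara, 1994), does not help either: a fixed number of lexical items can compile into arbitrarily many rules.

## 2 Grounding Movement

We use minimalist grammars (Stabler, 1997) in the formulation of (Stabler and Keenan, 2003). A grammar is a finite set of *items*. Each has a pronunciation (a word, or $\epsilon$ if the item is *silent*), a meaning (a nonempty finite multiset of sememes), and a feature string

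$$=\!c_1\ \alpha_1\ \cdots\ =\!c_r\ \alpha_r\ \ c\ \ \beta \qquad (r\ge 0).$$

Here $c$ is the item's category, each *block* $\alpha_i$ is a string of licensors $+f$, and $\beta$ is a string of licensees $-f$.

A derivation is an ordered tree of items, in which an item as above has $r$ children, of categories $c_1,\dots,c_r$. The first child is the *complement* and the others are *specifiers*. Each subtree yields a string, its *phrase*, and a collection of *movers*, which are strings carrying nonempty lists of licensees. At a node we begin with the item's pronunciation and no movers, and do the following for $i=1,\dots,r$.

- MERGE. Take over the movers of child $i$. If that child's item has no licensees, attach its phrase, on the right if $i=1$ and on the left otherwise. If it has licensees, its phrase becomes a mover carrying them.
- MOVE. For each $+f$ of $\alpha_i$ in turn, exactly one mover must have a list beginning with $-f$. Delete that $-f$. If the list is now empty, the mover *lands*: its string is attached on the left.

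A derivation is *complete* if no step fails, no mover remains, and the root has the start category C and no licensees. Its phrase is then a *sentence*.

The *state* of a subtree consists of its root item and, for each mover, the pair giving the item that heads it and the length of its list. In a complete derivation two movers never begin with the same licensee, since neither could then be checked. So these pairs are distinct, and only finitely many states occur in the complete derivations of a grammar (Michaelis, 2001). An item and the states of its children determine whether the node succeeds, its state, and how its strings are assembled.

We consider three kinds of data about a complete derivation:

- a *bare* datum is its sentence;
- a *flat* datum pairs the sentence with the multiset union of the items' meanings, as in (Kobele et al., 2003);
- a *structured* datum pairs the sentence with its *argument structure*, the tree with each item replaced by its meaning.

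For a given kind, $L(G)$ is the set of data generated by $G$. A text for $G$ is an infinite listing of $L(G)$, possibly with repetitions. A learner *identifies* a class if, on every text for every $G$ in the class, its guesses converge to a single grammar generating $L(G)$ (Gold, 1967).

A grammar is *rigid* if distinct items have distinct meanings. When each word serves as its own meaning this is the usual notion, but in general it permits homophones. A mover is *displaced* if, in the sentence, its head precedes the word that selected it as a complement, or is separated from its selector by a word from outside the selector's subtree. Neither can happen in a derivation without movement.

**Example 1** In the grammar $G_\infty$ below, each word means a sememe of its own.

$$\begin{array}{ll}
a :: {=}\mathrm B\ \ \mathrm U\ {-r} & b :: \mathrm B\ {-s}\\
v :: {=}\mathrm U\ {+r}\ {=}\mathrm X\ \ \mathrm V\ {-r}\qquad & x :: \mathrm X\ {-g}\\
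e :: {=}\mathrm U\ {+r}\ \ \mathrm E & u :: {=}\mathrm V\ {+s}\ {+g}\ \ \mathrm U\ {-s}\\
& c :: {=}\mathrm E\ {+s}\ \ \mathrm C
\end{array}$$

The only trees of category C are $t_k=c(e(\tau_k))$, where $\tau_0=a(b)$ and $\tau_k=u(v(\tau_{k-1},x))$. Number the occurrences of $u,v,x$ from the bottom up. For $k\geq1$, the phrase of $\tau_k$ is $x_k\cdots x_1\,b\,u_1\cdots u_k$, and its only mover is $a\,v_1\cdots v_k$, carrying $-r$. Every $t_k$ is complete, with sentence

$$x_k\cdots x_1\ b\ u_1\cdots u_k\ c\ a\ v_1\cdots v_k\ e. \tag{1}$$

Every mover is displaced. The complements $a$, $b$ and $u_j$ precede their selectors, while $c$ separates $v_j$ from $u_j$ and $x_j$ from $v_j$.

We begin with the proposal itself: *if the learner is given argument structures, and every mover is displaced, can it identify the rigid grammars?*

**Theorem 1** There is a class of rigid grammars, each with seven items, none silent, and with every mover displaced, that no learner identifies from structured, flat or bare texts.

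**Proof:** For $n\ge1$ let $N=n+2$, and let $D_i$ be the descending string $f_Nf_{N-1}\cdots f_i$. A sign before a string applies to all its letters. The grammar $G_n$ keeps the entries of $G_\infty$ for $a,v,e$, and has

$$\begin{array}{l}
b :: \mathrm B\ {-s}\ {-D_2}\ {-D_3}\cdots{-D_N}\\
x :: \mathrm X\ {-f_{N-1}}\ {-f_1}\ {-f_2}\cdots{-f_N}\\
u :: {=}\mathrm V\ {+s}\ {+f_{N-1}}\ {+D_1}\ \ \mathrm U\ {-s}\\
c :: {=}\mathrm E\ {+s}\ {+D_2}\ {+D_3}\cdots{+D_N}\ \ \mathrm C.
\end{array}$$

The categories again permit only the trees $t_k$. We show that $t_k$ is complete exactly when $k\le n$, and that its sentence is then (1).

We claim that for $1\le k\le n$ the phrase of $\tau_k$ is $u_1\cdots u_k$, and its movers are

- $a\,v_1\cdots v_k$, carrying $r$;
- $b$, carrying $D_{k+2}\cdots D_N$;
- $x_j$ for $1\le j\le k$, carrying $f_{k+2-j}\,f_{k+3-j}\cdots f_N$.

At $u_1$, the mover $b$ checks $s$, then $x_1$ checks $f_{N-1}$, then $b$ checks $D_2$, and $x_1$ checks $f_1$. This gives the claim for $k=1$.

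Suppose it holds for $k$. The $r$-mover lands at $v_{k+1}$, and $u_1\cdots u_k$ lands at $u_{k+1}$ by checking $s$. The next licensor is $+f_{n+1}$. At this point $x_{k+1}$ begins with $f_{n+1}$, the older copies of $x$ begin with $f_2,\dots,f_{k+1}$, and $b$ begins with $f_N$. If $k=n$, two movers match. So $\tau_{n+1}$ fails, as does every tree containing it.

If $k<n$, only $x_{k+1}$ matches. The block continues with $D_1$. The mover $b$ checks its prefix $D_{k+2}$ and again waits for $f_N$. The remaining letters $f_{k+1},\dots,f_1$ are checked by $x_1,\dots,x_{k+1}$ respectively, each being the only match. This proves the claim.

Now let $0\le k\le n$. Once $c$ has checked $s$, the phrase of $t_k$ is $u_1\cdots u_k\,c\,a\,v_1\cdots v_k\,e$. We show that when $c$ is about to check $D_i$,

$$b \text{ carries } D_{i+k}\cdots D_N, \qquad x_j \text{ carries } f_{i+k-j}\cdots f_N,$$

where a first index above $N$ means that the mover has landed. This holds for $i=2$. During $D_i$, the mover $b$, if present, checks $f_N\cdots f_{i+k}$. Each remaining letter, down to $f_i$, is matched by exactly one $x_j$. It is not matched by $b$, which has either landed or is waiting for another $f_N$. So the assertion passes to $i+1$.

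Hence $b$ lands during $D_{N-k}$ and $x_j$ lands during $D_{N-k+j}$. The derivation is complete and its sentence is (1). The same nodes head movers as in Example 1, so every mover is displaced.

For each kind of data, $L(G_1)\subsetneq L(G_2)\subsetneq\cdots$, with union $L(G_\infty)$. We finish with the argument of (Gold, 1967). Given a learner that identifies every $G_n$, present all of $L(G_1)$ repeatedly until it guesses that language, then all of $L(G_2)$ until it guesses that one, and so on. The result is a text for $G_\infty$ on which it does not converge. □

All these grammars order the individual nodes of $t_k$ alike, so it would not help to tell the learner which word occurrence expresses which node. Increasing chains were used against string learning of Lambek grammars in (Foret and Le Nir, 2002). The chain above survives the addition of structure.

## 3 Learning Movement

The grammar $G_n$ counts by keeping $n$ copies of $x$ in transit. Say that a grammar has *multiplicity* at most $m$ if no complete derivation ever has more than $m$ simultaneous movers headed by the same item.

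This is a mild restriction. A grammar with $m$ kinds of licensee has multiplicity at most $m$, however long its feature strings are. A grammar whose items have at most one licensee each has multiplicity at most 1, however many kinds there are. Every minimalist string language has a grammar of the latter sort (Graf et al., 2016), which becomes rigid when its items are given distinct meanings.

Fix an effective list $H_1,H_2,\dots$ of the grammars in a class, and an effective list $d_1,d_2,\dots$ of all possible data. The classes in Theorems 2 and 3 can be listed, since their defining conditions can be checked on the finitely many states. Membership in $L(H_i)$ is decidable for them, since a datum bounds the size of its derivations. Our learner trusts just what its consistent hypotheses agree on.

**Algorithm 1** On the $n$th input, with $D$ the set of data seen so far

$\quad Hyp\leftarrow\{i\le n \mid D\subseteq L(H_i)\}$

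$\quad Core\leftarrow\{d_j \mid j\le n \text{ and } d_j\in L(H_i)\text{ for all } i\in Hyp\}$

$\quad$**if** some $i\in Hyp$ has $L(H_i)\cap\{d_1,\dots,d_n\}=Core$

$\qquad$guess $H_i$ for the least such $i$

$\quad$**else**

$\qquad$guess $H_1$

A finite $D\subseteq L(G)$ is *characteristic* for $G$ if every grammar in the class that generates all of $D$ generates all of $L(G)$. The following is known (Kobayashi, 1996).

**Lemma 1** If every grammar in the class has a characteristic set, Algorithm 1 identifies the class.

**Proof:** Let $i$ be the least index of the target language $L$. For large $n$, the set $D$ includes a characteristic set and $i\in Hyp$, so $Core=L\cap\{d_1,\dots,d_n\}$. Thus $i$ passes the test. Each smaller index differs from $L$ on some $d_j$, and so eventually always fails. □

The work lies in showing that characteristic sets exist. We use two facts about movement.

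*Movers ignore one another.* In a successful derivation, a mover loses its first licensee exactly when the matching licensor arrives. What it has checked is therefore the longest prefix of its original list that is a subsequence of the licensors it has met. Call the sequence of blocks it has met its *history*, where a block is identified by its item and its position in that item. Then:

**(A)** If two movers are headed by the same item, and the history of the first is a subsequence of the history of the second, then the list of the second is no longer than that of the first.

*Features are conserved.* The *weight* of a tree or tree context is the number of licensees of its items minus the number of their licensors. Each MOVE removes one of each, which gives a count invariant like that of (van Benthem, 1986):

**(B)** The weight of a successful subtree is the total length of its movers' lists plus the number of licensees of its root item. A complete derivation has weight 0.

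To handle unbounded feature strings, we pass to a limit of grammars. Fix a nonprincipal ultrafilter on the positive integers, and say that a property holds for *almost all* $n$ if it holds on a set in the ultrafilter. Cofinite sets qualify, and so do finite intersections of qualifying sets. If almost all $n$ fall into finitely many cases, then one case holds for almost all $n$. Let $\mathbb Z^*$ be the group of integer sequences, two being identified when they agree for almost all $n$. It is a totally ordered abelian group.

Let $G_1,G_2,\dots$ now be any grammars of multiplicity at most $m$, in each of which some items have been given distinct *names* from $\{1,\dots,K\}$. A tree of names is *stable* if it is a complete derivation in almost all $G_n$. A name has the same number of children wherever it occurs in stable trees.

Since a stable tree is finite, almost all $G_n$ place its nodes in the same left-to-right order, its *limit order*. They also agree on which nodes head the movers of any given subtree. There are at most $Km$ of these movers, and the lengths of their lists define elements of $\mathbb Z^*$. So each subtree has a *limit state*, and likewise a *limit weight*. Facts (A) and (B) hold for these, because each instance concerns finitely many trees and holds for almost all $n$.

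Each stable tree is complete for almost all $n$, but the exceptional $n$ may depend on the tree. The next lemma removes that dependence.

**Lemma 2** Let $T$ be a set of stable trees whose subtrees have only finitely many limit states. Then for almost all $n$, every tree of $T$ is complete in $G_n$ and has its limit order there.

**Proof:** Choose representing sequences for the finitely many elements of $\mathbb Z^*$ in these states. Each limit state $q$ then has an instance $q[n]$. For almost all $n$, distinct pairs in $q$ remain distinct in $q[n]$, so the movers of $q[n]$ can be indexed by those of $q$.

The *configuration* of a node is its name together with the limit states $q_1,\dots,q_r$ of its children. Finitely many configurations occur in $T$. Two nodes with the same configuration have the same state in almost all $G_n$, and hence the same limit state $q$.

Fix one node for each configuration. It shows that, for almost all $n$, the named item succeeds on children with states $q_1[n],\dots,q_r[n]$ and yields $q[n]$. There are finitely many ways to assemble the output strings from the item and the input strings, each used once. So one way is used for almost all $n$. Also, each name at the root of a tree of $T$ has category C and no licensees for almost all $n$.

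These are finitely many conditions, so almost all $n$ meet them together. By induction on subtrees, all such $G_n$ make every tree of $T$ complete, and all order its nodes alike. That order is the limit order. □

Our main theorem follows by playing (A) against (B).

**Theorem 2** For every $m$, Algorithm 1 identifies the rigid minimalist grammars of multiplicity at most $m$ from structured texts.

**Proof:** By Lemma 1 it suffices to find a characteristic set for each $G$ in the class. Suppose $G$ has none. Then $L(G)$ is infinite. Enumerate it, and for each $n$ choose $G_n$ in the class that generates its first $n$ elements but not all of it.

Name the items used in complete derivations of $G$ by $1,\dots,K$. Give the same name to the item of $G_n$ with the same meaning, if there is one. By rigidity, an argument structure determines its derivation. Hence the set $T$ of complete derivations of $G$ consists of stable trees.

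For large $n$, a named item of $G_n$ is used in deriving one fixed datum, so it is pronounced as $\epsilon$ or as a word of that datum. Its pronunciation is therefore the same for almost all $n$. These pronunciations and the limit order give each tree of $T$ the sentence it has in $G$. If the subtrees in $T$ have finitely many limit states, Lemma 2 now gives $L(G)\subseteq L(G_n)$ for almost all $n$, a contradiction. It remains to prove that they do.

First, they have finitely many limit weights. Suppose subtrees $t,t'$ have the same state in $G$, and let $P$ be a context with $P[t]\in T$. Then $P[t']\in T$ as well. Both trees are stable, so both have limit weight 0 by (B). Thus $t$ and $t'$ have the same limit weight, and $G$ has only finitely many states.

Now suppose there are subtrees $t_1,t_2,\dots$ with distinct limit states. Each has at most $Km$ movers. Passing to a subsequence, we may assume that all have the same limit weight, the same root name, and movers headed by the same list of names $x_1,\dots,x_p$.

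Each $t_i$ gives a $p$-tuple of histories over a fixed finite alphabet of blocks. By Higman's lemma (Higman, 1952), any infinite sequence of such tuples has terms $i<j$ in which each component of the $i$th is a subsequence of the corresponding component of the $j$th. By (A), each mover of $t_j$ has a list no longer than that of its counterpart in $t_i$. By (B), the two total lengths are equal. So the lengths agree one by one, and $t_i$ and $t_j$ have the same limit state, a contradiction. □

The bound on multiplicity is what fixes $p$. In Theorem 1 the subtrees $\tau_k$ all have the same weight, but ever more movers share it. Together the two theorems give:

**Corollary 1** For $m\in\{1,2,\dots,\infty\}$, the rigid minimalist grammars of multiplicity at most $m$ are identifiable from structured texts iff $m$ is finite. The same holds if every mover is required to be displaced.

The learner is not told which word expresses which meaning, which items are silent, or which phrases move. It does need the meanings, as the next example shows (compare Stabler, 1998).

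**Example 2** Give distinct meanings to the items

$$x::\mathrm T\,(-f)^{n+1},\qquad a::{=}\mathrm T\ {+f}\ \mathrm T,\qquad \epsilon::{=}\mathrm T\ {+f}\ \mathrm T,\qquad c::{=}\mathrm T\ {+f}\ \mathrm C.$$

This grammar is rigid, has multiplicity 1, and generates the sentences $x\,c\,a^j$ for $j\le n$. The items $x::\mathrm T\,{-f}$ and $a::{=}\mathrm T\ \mathrm T$, with the same $c$, generate them for all $j$. By the argument that ends Theorem 1, the class of Theorem 2 is not identifiable from bare texts when $m\ge 1$.

## 4 Extending Grounding

We next allow one meaning to go with several feature strings, and withhold the argument structures. A rival grammar may now analyze the data with trees unrelated to the target's, so the substitution step in Theorem 2 is unavailable.

A familiar constraint takes its place. Say that a grammar has *specifier islands* if, in its complete derivations, no specifier subtree has movers. The specifier as a whole may still move. This is a weak form of the constraint in (Stabler, 1999), and the grammars of Theorem 1 obey it.

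**Lemma 3** If all $G_n$ have specifier islands and multiplicity at most $m$, then the subtrees of stable trees have only finitely many limit states.

**Proof:** A *step* is a name together with the names of its children, as found at an internal node of a stable tree. There are finitely many steps. In this proof a mover is a pair of a name and a length in $\mathbb Z^*$. For a finite multiset $y$ of movers, $|y|$ is the sum of their lengths.

*Running a step.* A step $a$ acts on $y$ as follows, working in each $G_n$ and passing to the limit. Regard $y$ as the movers of the complement, and introduce the children that have licensees as MERGE prescribes. Let every mover claim each licensor that matches its current first licensee, regardless of the others. Write $a(y)$ for the movers that remain.

Call $(y,a)$ *safe* if no licensor is claimed twice. Its *slack* is the number of unclaimed licensors, a nonnegative element of $\mathbb Z^*$. Let $\phi(a)$ be the number of licensees of the children minus the number of licensors of the parent. For a safe pair,

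$$|a(y)|-|y|=\phi(a)+\mathrm{slack}(y,a).\tag{2}$$

Removing movers from $y$ preserves safety and does not affect the remaining movers.

Consider the directed graph whose vertices are the mover sets of subtrees of stable trees, with an edge $y\to a(y)$ for each internal node, where $a$ is its step and $y$ is the mover set of its complement. Since specifiers are islands, $a(y)$ is the mover set of that node, and the edge is safe with slack 0. Every vertex lies on a path from $\emptyset$ to $\emptyset$: follow complements down to a leaf, and up to a specifier or the root.

It suffices to show that this graph is finite. Suppose not. Its out-degrees are finite, so there are vertices arbitrarily far from $\emptyset$. Join a shortest path to such a vertex with a shortest path back. This gives strings of steps $w_1,w_2,\dots$, with lengths tending to infinity, such that

$$w_j \text{ leads from } \emptyset \text{ to } \emptyset \text{ and visits no vertex three times.}\tag{3}$$

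By (2), $\phi$ sums to 0 along each $w_j$.

*Averaging.* The values $\phi(a)$ generate a finitely generated torsion-free abelian group. Identify it with $\mathbb Z^d\subseteq\mathbb R^d$. Repeat $w_j$ periodically in both directions, and choose the origin uniformly within a period. By compactness, a subsequence of these distributions converges weakly to a shift-invariant probability measure $\Pr$ on two-sided sequences $\omega$ of steps. In $\mathbb R^d$,

$$\sum_a \Pr(\omega_1=a)\,\phi(a)=0.\tag{4}$$

A finite string of positive probability occurs inside some $w_j$, since occurrences that cross the end of a period have frequency tending to 0. So almost surely every finite factor of $\omega$ occurs in some $w_j$.

For such $\omega$, run $\omega_h\cdots\omega_i$ starting from $\emptyset$. The result is contained in a vertex of the graph, and so has at most $Km$ movers. It can only grow as $h$ decreases, and therefore settles on a value $Y_i$. Each $(Y_i,\omega_{i+1})$ is safe, and $Y_{i+1}=\omega_{i+1}(Y_i)$. The process is stationary, and $Y_0$ has countably many possible values.

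Put flow $F(y,a)=\Pr(Y_0=y,\ \omega_1=a)$ on an edge from $y$ to $a(y)$, keeping only edges of positive flow. This is a new, countable graph. Its total flow is 1, and inflow equals outflow at every vertex.

In any such balanced flow of finite total, each edge $y\to y'$ of positive flow lies on a cycle of such edges. Indeed, no flow leaves the set of vertices reachable from $y'$. So none enters it, and $y$ belongs to it.

Now list the simple cycles in any order $C_1,C_2,\dots$, and successively subtract from $F$ the largest possible multiple $\lambda_i$ of each. The remainder is balanced and supports no cycle, so it is zero. Thus $F=\sum_i\lambda_iC_i$, with $\lambda_1>0$.

*There is no slack.* Write $\phi(C)$ for the sum of $\phi$ around a cycle $C$. By (2) it is minus the total slack of $C$, so $\phi(C)\le0$ in $\mathbb Z^*$. Suppose some simple cycle has $\phi(C)\ne0$.

No nontrivial finite nonnegative real combination of the nonzero vectors $\phi(C)$ vanishes. They are integer vectors, so otherwise some such combination with integer coefficients would vanish, making a nonempty sum of negative elements of $\mathbb Z^*$ equal to 0. The convex cone they generate is therefore a proper subset of their span, and lies in a closed half-space of it.

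So there is a linear map $\psi:\mathbb R^d\to\mathbb R$ with $\psi(\phi(C))\le0$ for every simple cycle, strictly for at least one. List that one first. Then (4) gives

$$0=\sum_i\lambda_i\,\psi(\phi(C_i))<0,$$

where the rearrangement is justified because $F$ is summable and there are finitely many steps. This is impossible. Hence every edge of positive flow has slack 0.

*The contradiction.* By the Poincaré recurrence theorem, the value $Y_0$ almost surely recurs infinitely often. We may therefore fix $\omega$ whose factors all occur in the $w_j$, whose slacks are all 0, and for which $Y_0=Y_i=Y_k$ with $0<i<k$. Choose $h$ so that running $\omega_h\cdots\omega_0$ gives $Y_0$, and find $\omega_h\cdots\omega_k$ inside some $w_j$.

On that path, the vertex reached after $\omega_0$ consists of $Y_0$ and a set $z$ of older movers. During $\omega_1\cdots\omega_k$, every licensor is claimed by a mover outside $z$, because the slacks are 0. The path is safe, so the movers of $z$ claim nothing and stay as they are. The vertex $Y_0\cup z$ is thus visited three times, contradicting (3). □

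A class has *finite elasticity* if there are no infinite sequences of data $e_0,e_1,\dots$ and of its grammars $G_1,G_2,\dots$ such that each $G_n$ generates $e_0,\dots,e_{n-1}$ but not $e_n$ (Wright, 1989; Motoki et al., 1991).

**Theorem 3** Fix $K$ and $m$. The minimalist grammars with at most $K$ items, specifier islands and multiplicity at most $m$ have finite elasticity, and are identified by Algorithm 1, for both structured and flat data. For those without silent items, the same holds for bare data.

**Proof:** Take any sequence $G_1,G_2,\dots$ from the class, and name all their items. Let $L$ be the set of data that are each generated by almost all $G_n$. We show that $L\subseteq L(G_n)$ for almost all $n$.

A datum in $L$ bounds the number of nodes in its derivations, by its number of sememes or, in the bare case, of words. So a single tree of names yields it in almost all $G_n$, and this tree is stable. The datum leaves finitely many possible pronunciations for each name in the tree and, unless it is bare, finitely many possible meanings. These too are constant for almost all $n$.

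There are only $K$ names, so almost all $G_n$ give all the names arising in this way those values. By Lemmas 2 and 3, almost all $G_n$ also make every stable tree complete, with its limit order. Any such $G_n$ generates all of $L$.

Sequences violating finite elasticity would have every $e_i$ in $L$, while no $G_n$ generates them all. So the class has finite elasticity. If some $G$ had no characteristic set, choosing $G_n$ as in Theorem 2 would give $L(G)\subseteq L$, while no $G_n$ generates all of $L(G)$. So Lemma 1 applies. □

Over a fixed finite vocabulary, a grammar without silent items is *$k$-valued* if each word has at most $k$ items. Theorems 1 and 3 give a minimalist counterpart of Kanazawa's theorem.

**Corollary 2** Fix $k\ge1$, a finite vocabulary of at least seven words, and $m\in\{1,2,\dots,\infty\}$. The $k$-valued minimalist grammars with specifier islands and multiplicity at most $m$ are identifiable from sentences alone iff $m$ is finite.

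## 5 Grounding and Language Change

Characteristic sets constrain learners other than Algorithm 1. In the classes of Theorems 2 and 3, an agent who hears a characteristic set and adopts *any* consistent grammar from the class loses nothing of its teacher's language. Without a bound on multiplicity this fails. Every finite corpus of $G_\infty$ fits one of the grammars $G_n$ of Theorem 1, so unbounded recursion can be lost at any transmission.

Finite elasticity says more about the classes of Theorem 3. It excludes infinite strictly increasing chains of languages, so a lineage in which each generation hears a characteristic set for its predecessor eventually stops changing its language. It also applies when there is no fixed teacher. An agent who keeps a grammar from the class consistent with everything it has heard, and revises only when that grammar fails, revises finitely often.

These results concern identification in the limit. Algorithm 1 is inefficient, and our proofs give no bound on the size of characteristic sets. We also leave open whether Theorem 3 holds without specifier islands.
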